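# An Elementary Proof of Koopman Operator Convergence under Continual Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman models replace a nonlinear system by a linear one that is fitted to data in a latent space. Li et al. (2024) state that the fitted operator converges to the Koopman operator when the latent dimension $n$ and the sample size $m=\Omega(n\ln n)$ grow together. For eigenfunction embeddings they give the error bound $\mathcal O(\sqrt{\ln n/m})+\mathcal O(1/\sqrt n)$. Their proof, like the other arguments we know at this sample size, relies on matrix concentration. We give a proof that uses only orthogonal projection and the inequalities of Cauchy–Schwarz and Markov. Under the assumptions of the original proof it takes a few lines, and it improves the rate to $\mathcal O(1/n)$ with no sampling term. Two further short lemmas replace the original assumption on the empirical Gram matrix by a sharp condition on the sample size. An example shows that this assumption cannot simply be dropped.

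## 1 Introduction

Linear controllers can be applied to a nonlinear system once its state has been lifted to a space where the dynamics are nearly linear. Li et al. (2024) control legged robots in this way, enlarging the latent space and the dataset in alternation. Their Theorem 1 supports the procedure. It concerns Extended Dynamic Mode Decomposition (EDMD), the least-squares fit of the latent dynamics, in the limit where both sizes grow.

Existing routes to this theorem fall into two groups. Perturbation arguments show that two empirical moment matrices are close to their means, and then carry the errors through a matrix inverse (Li et al., 2024; Abuduweili et al., 2026). Least-squares arguments need concentration for the Gram matrix only (Cohen et al., 2013; Fassler et al., 2026), and they give the simplest earlier route we know. To reach $m$ of order $n\ln n$, both groups import a matrix Bernstein or Chernoff inequality. The standard proofs of those inequalities rest on Lieb's concavity theorem or the Golden–Thompson inequality (Tropp, 2012).

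The theorem does not require any empirical matrix to be close to its mean. A least-squares fit reproduces every function in the latent space, so its error comes entirely from the part of the target outside that space. That part tends to zero. It is therefore enough to show that the fit amplifies it by a bounded factor. This paper contributes the following:

1. We prove the theorem under the assumptions of the original proof, with a better rate and without concentration or matrix perturbation (Sections 4.1–4.3).
2. We remove the assumption on the Gram matrix by two rank-one computations, again with no imported theorem (Section 4.4).
3. We show that the hypotheses printed in the original statement do not suffice on their own, and that our sample-size condition is sharp (Section 5).

The individual computations have precedents in least-squares theory, Kaczmarz iteration and leave-one-out analysis. We credit each where it is used and discuss the literature in Appendix A.

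## 2 Problem Formulation

### 2.1 Preliminary: Koopman Operator and Embedding Functions

Let $s^+=f(s)$ be a measurable dynamical system on a probability space $(\mathcal S,\mu)$. Let $\mathcal H$ be the real space $L_2(\mu)$, or a closed subspace of it, on which the Koopman operator $\mathcal K\psi=\psi\circ f$ is a bounded map $\mathcal H\to\mathcal H$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and its operator norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

Given orthonormal embedding functions $\phi_1,\phi_2,\dots\in\mathcal H$, put $\Phi=[\phi_1,\dots,\phi_n]^\top$. Let $\mathcal P_n$ be the orthogonal projection onto $\mathcal H_n=\operatorname{span}(\phi_1,\dots,\phi_n)$. Samples $s_1,\dots,s_m$ define an empirical seminorm and a Gram matrix:

$$
\|g\|_m^2=\frac1m\sum_{i=1}^m g(s_i)^2,\qquad G=\frac1m\sum_{i=1}^m\Phi(s_i)\Phi(s_i)^\top .
$$

For $g=c^\top\Phi$ we have $\|g\|^2=|c|^2$ and $\|g\|_m^2=c^\top Gc$.

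### 2.2 The Learned Operator

EDMD chooses the matrix $K\in\mathbb R^{n\times n}$ that minimizes

$$
\sum_{i=1}^m\big|\Phi(f(s_i))-K\Phi(s_i)\big|^2. \tag{1}
$$

As in Li et al. (2024), $K$ is defined when $G$ is invertible. In that case, let $\widehat{\mathcal P}h$ be the unique $g\in\mathcal H_n$ minimizing $\|h-g\|_m$. On vectors of sample values this is an orthogonal projection in $\mathbb R^m$. Hence $\widehat{\mathcal P}$ is linear, and

$$
\widehat{\mathcal P}g=g\quad(g\in\mathcal H_n),\qquad \|\widehat{\mathcal P}h\|_m\le\|h\|_m. \tag{2}
$$

Problem (1) separates over the rows of $K$, and row $j$ is the coefficient vector of $\widehat{\mathcal P}(\phi_j\circ f)$. The learned map $c^\top\Phi\mapsto c^\top K\Phi$ is therefore $\widehat{\mathcal P}\mathcal K$ on $\mathcal H_n$. Its usual extension to $\mathcal H$ is

$$
\mathcal K_{n,m}=\widehat{\mathcal P}\,\mathcal K\,\mathcal P_n .
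$$

## 3 Theoretical Analysis

**Theorem 1.** *Suppose that 1) the samples are i.i.d. with law $\mu$; 2) $|\Phi(s)|\le B_n<\infty$ for all $s$; 3) $\phi_1,\phi_2,\dots$ is an orthonormal basis of $\mathcal H$.*

*(a) Let $n\to\infty$ and $m=m(n)$, and assume either one of the following:*

- *(G) $\mathbb P(G\succeq\gamma I)\to1$ for some constant $\gamma>0$;*
- *(S) $n\,e^{-m/B_n^2}\to0$.*

*Then $G$ is invertible with probability tending to one, and for every $\psi\in\mathcal H$,*

$$
\|\mathcal K_{n,m}\psi-\mathcal K\psi\|\to0\quad\text{in probability.}
$$

*(b) In addition to 1)–3), suppose that 4) the eigenvalues of $\mathcal K$, in order of decreasing magnitude, satisfy $|\lambda_i|\le C/i$; 5) $\mathcal K\phi_i=\lambda_i\phi_i$ for every $i$. Then for all $n$ and $m$, almost surely on the event that $G$ is invertible,*

$$
\|\mathcal K_{n,m}-\mathcal K\|=|\lambda_{n+1}|\le\frac{C}{n+1}.
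$$

*This event has probability at least $1-4n\,e^{-m/B_n^2}$.*

**Relation to the original statement.** Case (G) of part (a), together with part (b), is the theorem of Li et al. (2024) with the assumptions of its proof written out. That proof, in their Appendix D, takes $\mathcal K$ to be bounded and the embedding functions to be orthonormal with dense span. Its Assumption 3 is $G\succeq\gamma I$, with $\gamma$ treated as a constant. Its limit is taken on a fixed observable and with high probability, as ours is.

Case (G) places no further condition on $m$, so it covers every sequence $m=\Omega(n\ln n)$ admitted there. Part (b) implies the original rate because $C/(n+1)\le C/\sqrt n$.

The original proof also treats the bound on $|\Phi|$ as a constant. We let it depend on $n$, because orthonormality forces $B_n^2\ge\int|\Phi|^2d\mu=n$.

**Sample size.** Case (S) makes no assumption on the Gram matrix. Suppose that $B_n^2\le\kappa n$, as holds for uniformly bounded embedding functions. Then (S) follows from $m\ge(1+\varepsilon)\kappa\,n\ln n$ for any fixed $\varepsilon>0$.

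## 4 Proof of Koopman Operator Convergence

### 4.1 Sampling Error

The first lemma is the standard stability argument for least squares. Its decomposition appears in the proof of Theorem 2 of Cohen et al. (2013).

**Lemma 1.** *Let $\mathcal E=\{G\succeq\gamma I\}$ and $D=1+1/\gamma$. For every $h\in\mathcal H$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,\|\widehat{\mathcal P}h-h\|^2\big]\le D\,\|h-\mathcal P_nh\|^2. \tag{3}
$$

*Proof.* Put $r=h-\mathcal P_nh$. By (2), $\widehat{\mathcal P}h-h=\widehat{\mathcal P}r-r$, and these two terms are orthogonal because $r\perp\mathcal H_n$. On $\mathcal E$,

$$
\gamma\|\widehat{\mathcal P}r\|^2\le\|\widehat{\mathcal P}r\|_m^2\le\|r\|_m^2 .
$$

Since $\mathbb E\|r\|_m^2=\|r\|^2$, inequality (3) follows. ∎

### 4.2 Projection Error

Fix $\psi\in\mathcal H$ and put $h_n=\mathcal K\mathcal P_n\psi$, so that $\mathcal K_{n,m}\psi=\widehat{\mathcal P}h_n$. The $\phi_i$ form a basis and $\mathcal K$ is bounded, so $h_n\to\mathcal K\psi$. Since $\|I-\mathcal P_n\|\le1$, we also have

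$$
\|h_n-\mathcal P_nh_n\|\le\|h_n-\mathcal K\psi\|+\|(I-\mathcal P_n)\mathcal K\psi\|\to0. \tag{4}
$$

### 4.3 Convergence as Dimension and Dataset Grow

**Part (a) under (G).** Apply (3) to $h_n$. By Markov's inequality and (4), for every $t>0$,

$$
\mathbb P\big(\mathcal E\text{ fails, or }\|\mathcal K_{n,m}\psi-h_n\|>t\big)\le\mathbb P(\mathcal E^c)+\frac{D}{t^2}\|h_n-\mathcal P_nh_n\|^2\to0. \tag{5}
$$

As $h_n\to\mathcal K\psi$, the claim follows. ∎

**The error bound in part (b).** By 5), $\mathcal K$ maps $\mathcal H_n$ into itself. Hence (2) gives $\mathcal K_{n,m}=\mathcal K\mathcal P_n$ almost surely when $G$ is invertible. For $\psi=\sum_ic_i\phi_i$,

$$
\|(\mathcal K-\mathcal K_{n,m})\psi\|^2=\sum_{i>n}\lambda_i^2c_i^2\le\lambda_{n+1}^2\|\psi\|^2,
$$

with equality at $\psi=\phi_{n+1}$. ∎

This proves the original theorem under its own assumptions.

### 4.4 Removing the Gram Assumption

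Step (5) works for any event $\mathcal E$ whose probability tends to one and which satisfies (3) with a constant $D$. We now supply such an event without assuming (G). Write

$$
B=B_n,\qquad x_i=\Phi(s_i),\qquad M=mG=\sum_{i=1}^m x_ix_i^\top,\qquad \mathcal E=\{M\succeq\tfrac14B^2I\}.
$$

When $m$ is of order $B^2\ln n$, this event only asks for $\lambda_{\min}(G)$ to be of order $1/\ln n$. Lemma 2 shows that so weak a bound has an elementary proof, and Lemma 3 shows that it is enough.

The expected contraction in Lemma 2 is the one used by Strohmer and Vershynin (2009) for the randomized Kaczmarz method.

**Lemma 2.** $\mathbb P(\mathcal E^c)\le4n\,e^{-m/B^2}$.

*Proof.* Put $u_i=x_i/B$, so that $|u_i|\le1$ and $\mathbb E[u_iu_i^\top]=I/B^2$. Let

$$
W=(I-u_mu_m^\top)\cdots(I-u_1u_1^\top).
$$

For a unit vector $v=v_0$, define $a_i=u_i^\top v_{i-1}$ and $v_i=v_{i-1}-a_iu_i$. Then $v_m=Wv$ and

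$$
|v_i|^2=|v_{i-1}|^2-(2-|u_i|^2)\,a_i^2\le|v_{i-1}|^2-a_i^2. \tag{6}
$$

For deterministic $v$, the vectors $u_i$ and $v_{i-1}$ are independent, so $\mathbb Ea_i^2=\mathbb E|v_{i-1}|^2/B^2$. Thus (6) gives $\mathbb E|Wv|^2\le(1-B^{-2})^m$. Summing over the standard basis yields $\mathbb E\|W\|_F^2\le ne^{-m/B^2}$. By Markov's inequality, $\|W\|_F\le\frac12$ except with probability at most $4ne^{-m/B^2}$.

Now fix a sample with $\|W\|_F\le\frac12$, and let $v$ be any unit vector. Summing (6) gives $\sum_ia_i^2\le1$. By Cauchy–Schwarz,

$$
\frac12\le v^\top(v-Wv)=\sum_{i=1}^ma_i\,u_i^\top v\le\Big(\sum_{i=1}^m(u_i^\top v)^2\Big)^{1/2}=\frac{\sqrt{v^\top Mv}}{B}.
$$

Hence $\mathcal E$ holds. ∎

The next proof is the leave-one-out argument of Forster and Warmuth (2002); see also Mourtada et al. (2021, Section 3).

**Lemma 3.** *Inequality (3) holds for this event $\mathcal E$ with $D=25$.*

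*Proof.* Draw one more independent sample $s_0\sim\mu$ and put $x_0=\Phi(s_0)$. Let $b^\top\Phi$ be a least-squares fit to $h$ on all $m+1$ samples, with residuals $e_i=h(s_i)-x_i^\top b$. The residuals do not depend on which minimizer $b$ is chosen, so by symmetry they all have the same law. The fit is at least as good as $\mathcal P_nh$ on these samples. Therefore

$$
\mathbb E\,e_0^2=\mathbb E\Big[\frac1{m+1}\sum_{i=0}^me_i^2\Big]\le\|h-\mathcal P_nh\|^2. \tag{7}
$$

On $\mathcal E$, write $\widehat{\mathcal P}h=c^\top\Phi$. The normal equations of the two fits are

$$
\sum_{i=1}^mx_i\big(h(s_i)-x_i^\top c\big)=0,\qquad\sum_{i=0}^mx_i\big(h(s_i)-x_i^\top b\big)=0.
$$

Subtracting them gives $M(b-c)=x_0e_0$, and so

$$
(h-\widehat{\mathcal P}h)(s_0)=e_0+x_0^\top(b-c)=\big(1+x_0^\top M^{-1}x_0\big)\,e_0.
$$

On $\mathcal E$ the factor in parentheses lies in $[1,5]$. Since $s_0$ is independent of $s_1,\dots,s_m$,

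$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|h-\widehat{\mathcal P}h\|^2\big]=\mathbb E\big[\mathbf 1_{\mathcal E}\,(h-\widehat{\mathcal P}h)(s_0)^2\big]\le25\,\mathbb E\,e_0^2 .
$$

Now apply (7). ∎

Under (S), Lemma 2 gives $\mathbb P(\mathcal E^c)\to0$, so (5) with $D=25$ proves part (a). The matrix $G$ is invertible on $\mathcal E$, so Lemma 2 also gives the probability in part (b). This completes the proof of Theorem 1. ∎

## 5 Ablation on the Assumptions

This section is not needed for the proof. It answers four questions about the statement. **Q1** Can both (G) and (S) be omitted? **Q2** Can the sample size in (S) be lowered? **Q3** Can part (a) hold in operator norm? **Q4** Can conditions 1)–5) hold together?

### 5.1 Ablation on the Gram Assumption

Take $\mathcal S=\mathbb Z$ with $\mu(0)=p$, $\mu(j)=p/j^2$ and $\mu(-j)=p\,2^{-j}$ for $j\ge1$, where $p$ normalizes the total mass. Let $f\equiv0$. Then $\mathcal K\psi$ is the constant $\psi(0)$, and $\mathcal K$ is bounded on $\mathcal H=L_2(\mu)$.

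Put $\chi_k=\mathbf 1_{\{k\}}/\sqrt{\mu(k)}$ and define

$$
\phi_1=\chi_0,\qquad
\phi_{2j}=\mu(j)\,\chi_j+\sqrt{1-\mu(j)^2}\,\chi_{-j},\qquad
\phi_{2j+1}=\sqrt{1-\mu(j)^2}\,\chi_j-\mu(j)\,\chi_{-j}.
$$

This is an orthonormal basis of bounded functions, so 1)–3) hold for i.i.d. samples. Take $m=n^3$ and $\psi=\mathbf 1_{\{0\}}$, so that $\mathcal K\mathcal P_n\psi=\mathcal K\psi=1$.

Let $n=2j$. The sample contains $j$ and misses $-j$ with probability at least $1-e^{-8pj}-8pj^32^{-j}$, which tends to one. The support of $\phi_{2j}$ is disjoint from those of $\phi_1,\dots,\phi_{2j-1}$. On this event, every least-squares fit to the constant $1$ therefore gives $\phi_{2j}$ the coefficient

$$
1/\phi_{2j}(j)=j/\sqrt p\to\infty .
$$

The error thus diverges along even $n$, whichever minimizer of (1) is used.

Conditions 1)–3) and $m=\Omega(n\ln n)$ alone do not imply convergence, so the Gram assumption in the original appendix is a real part of that theorem. A uniform bound on a merely orthogonal family does not help either. Multiplying $\phi_i$ by $2^{-i}/\sup|\phi_i|$ makes $|\Phi|\le1$ for every $n$ and changes none of the fits. This answers **Q1**.

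### 5.2 Ablation on the Sample Size

Take the Walsh basis on $[0,1]$ and $n=2^k$. Then $B_n^2=n$, and $\mathcal H_n$ consists of the step functions on $n$ equal intervals. The matrix $G$ is invertible exactly when every interval contains a sample. For $m=\lfloor n\ln n+tn\rfloor$ with $t$ fixed, the probability of this tends to $\exp(-e^{-t})<1$ (Erdős and Rényi, 1961).

Here (S) reads $m/n-\ln n\to\infty$, so it is necessary for $K$ to be defined with probability tending to one. Abuduweili et al. (2026) use the same coupon-collector example to explain the logarithm. This answers **Q2**.

### 5.3 Ablation on the Norm and the Spectrum

If $f$ is the identity, then $(\mathcal K-\mathcal K_{n,m})\phi_{n+1}=\phi_{n+1}$. The operator-norm error is therefore at least one, as Abuduweili et al. (2026) also observe. This answers **Q3**.

Finally, let $f(z)=z/2$ on the closed unit disc. Let $\mu$ spread mass $2^{-j-1}$ uniformly on the circle of radius $2^{-j}$, for each $j\ge0$. Then $\|\psi\circ f\|^2\le2\|\psi\|^2$. The functions $\operatorname{Re}z^k$, $k\ge1$, are orthogonal eigenfunctions with eigenvalues $2^{-k}$ and norms at least $\frac12$. Normalize them and let $\mathcal H$ be their closed span. With i.i.d. samples, conditions 1)–5) hold with $C=1$ and $B_n^2=4n$. This answers **Q4**.

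## 6 Conclusion and Future Works

The learned Koopman operator converges because least squares amplifies a vanishing residual by a bounded factor. For eigenfunction embeddings the residual is zero, and the error is exactly the magnitude of the first omitted eigenvalue. Neither fact needs matrix concentration.

Like the original theorem, ours concerns independent samples and embedding functions chosen independently of them. It does not cover embeddings trained on the same data or samples collected by the controller. Both occur in the algorithm of Li et al. (2024) and would need further arguments.

## Appendix A. Related Works

**Convergence of EDMD.** The method is due to Williams et al. (2015), and its exactness on invariant subspaces, which drives part (b), is well known. Korda and Mezić (2018) identified it with the empirical projection rederived in Section 2.2. They proved strong convergence when first $m$ and then $n$ tends to infinity. Llamazares-Elias et al. (2024) treat joint limits and give explicit error bounds.

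Abuduweili et al. (2026) refine the argument of Li et al. (2024) by tracking the growth of $B_n$. Their Proposition 1 applies matrix Bernstein twice, and its bound vanishes when $m/(B_n^2\ln n)\to\infty$. It controls the sampling error in operator norm, which is more than Theorem 1 requires.

Philipp et al. (2024) use variance formulas in the Frobenius norm. That approach is elementary, but $\mathbb E\|G-I\|_F^2\ge(n^2-n)/m$, so these variances are not small at $m$ of order $n\ln n$.

**Least Squares from Random Samples.** The closest earlier argument is that of Cohen et al. (2013). They prove an estimate of the form (3) on the event $\|G-I\|\le\frac12$, whose probability they bound by matrix Chernoff. Fassler et al. (2026) apply least-squares theory to EDMD one row at a time. One could likewise verify (G) by citing matrix Chernoff. Section 4.4 replaces that theorem, and the trace inequality behind it, by direct calculation.

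**Kaczmarz Iteration and Leave-One-Out.** The first half of Lemma 2 follows Strohmer and Vershynin (2009). Its second half is a finite-step form of a classical principle in adaptive identification, that exponential stability forces persistent excitation (Anderson, 1977). Lemma 3 follows Forster and Warmuth (2002). Our contribution in Section 4.4 is to combine them: the Kaczmarz bound loses a logarithm against matrix Chernoff, and the leave-one-out identity is unaffected by that loss.

## Appendix B. Sampling Error of the Koopman Matrix

Li et al. (2024, Theorem A.4(a)) also record an intermediate bound on $K-K_n$, where row $j$ of $K_n$ is the coefficient vector of $\mathcal P_n\mathcal K\phi_j$. Our proof does not need it, but the variance computation of Cohen et al. (2013) recovers it at fixed confidence.

Put $r_j=(I-\mathcal P_n)\mathcal K\phi_j$. Row $j$ of $K-K_n$ is the coefficient vector of $\widehat{\mathcal P}r_j$, namely $G^{-1}\frac1m\sum_ir_j(s_i)\Phi(s_i)$. The summands are independent, and they are centered because $r_j\perp\mathcal H_n$. Also $\sum_{j\le n}\|r_j\|^2\le\int|\Phi\circ f|^2d\mu\le B_n^2$. Hence

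$$
\mathbb E\big[\mathbf 1_{\{G\succeq\gamma I\}}\|K-K_n\|_F^2\big]\le\frac{B_n^2}{\gamma^2m}\sum_{j=1}^n\|r_j\|^2\le\frac{B_n^4}{\gamma^2m}.
$$

By Markov's inequality, $\|K-K_n\|_F\le B_n^2/(\gamma\sqrt{\delta m})$ on $\{G\succeq\gamma I\}$, outside an event of probability at most $\delta$. For fixed $\delta$ this removes the factor $\sqrt{\ln n}$ from the original estimate. The dependence on $1/\delta$ is polynomial here and logarithmic there.
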